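\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Ce}{C^{e}}
\newcommand{\Cb}{\overline{C}}
\DeclareMathOperator{\cl}{cl}

\begin{document}

\title[Beyond Hierarchical Reservations]{Affirmative Action in India beyond Hierarchical Reservations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under one-to-all counting, an admitted applicant is credited to every horizontal reservation for which she qualifies. Ayg\"un and Turhan (2026) obtain a merit-optimal substitutable choice rule and a stable, strategy-proof mechanism when the reservations are hierarchical. We find the exact range of these results among all reservation systems whose guarantees can be met in every applicant pool. The answer is a count of three conditions on triples of applicants at which two reservations are each one position short. A merit-optimal rule exists for every merit ordering if and only if the three conditions never hold together. It is also substitutable for every merit ordering if and only if no two of them hold together. When all categories pass the second test, the cumulative offer mechanism is the only stable and strategy-proof mechanism, and it eliminates justified envy. For a system that fails it, every merit-undominated rule leaves some two-institution market without a stable matching, for a suitable common merit ordering. In rich populations in which traits combine, the second test reduces to explicit inequalities between quotas. In general it is coNP-complete.
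\end{abstract}

\maketitle

\section{Introduction}

Public jobs and university seats in India are divided among \textbf{vertical} categories: an open category, and categories set aside for Scheduled Castes (SC), Scheduled Tribes (ST), Other Backward Classes (OBC) and Economically Weaker Sections (EWS). Inside each of them, \textbf{horizontal} reservations promise a minimum number of positions to groups such as women and persons with disabilities. One applicant may belong to several of these groups. Under \textbf{one-to-all} counting, her admission is credited to all of them.

\citet{AT} study one-to-all counting when the groups are \textbf{hierarchical}, so that any two are nested or disjoint. They construct a choice rule that merit-dominates every other way of meeting the guarantees (their Theorem~1) and is substitutable (their Proposition~1). They deduce that the cumulative offer mechanism is the unique mechanism that is stable, strategy-proof and free of justified envy (their Theorems~3 and~5). They also show that two overlapping, non-nested groups can destroy stability for \emph{some} quotas, and they point out that this need not happen for all quotas.

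Overlap is the ordinary case, since some women have disabilities. An authority with given groups and given quotas therefore needs to know whether the conclusions above apply to it. This paper answers that question for every finite population, every family of groups, and all quotas and capacities under which the guarantees can be met in every applicant pool.

The answer depends on what we call \textbf{junctions}. Suppose that a set $K$ of applicants leaves each of two reservations one position short. An applicant $x$ qualifies for both, $y$ only for the first, and $z$ only for the second. We ask three questions. Once $x$ is added to $K$, may $y$ be turned away? May $z$? Once $y$ and $z$ are added instead, may $x$ be turned away? The \textbf{degree} of the junction is the number of affirmative answers.

Theorem~\ref{thm:merit} shows that a merit-optimal choice rule exists for every merit ordering if and only if no junction has degree three. Theorem~\ref{thm:sub} shows that a merit-undominated substitutable rule exists for every merit ordering if and only if no junction has degree two or more. We call systems of the latter kind \textbf{regular}. Hierarchical systems have no junctions at all.

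Theorem~\ref{thm:market} turns to the centralized market. If all categories are regular, the cumulative offer mechanism is stable, weakly group strategy-proof and free of justified envy, and no other mechanism is stable and strategy-proof. This holds with or without the de-reservation of OBC positions. Conversely, take \emph{any} system that is not regular. There is a merit ordering under which every merit-undominated rule produces a two-institution market with no stable matching, although both institutions use that same ordering.

We then describe the regular systems. Theorem~\ref{thm:umbrella} gives a sufficient condition in terms of the quotas, which is also necessary in rich populations in which traits combine. For instance, suppose that $30$ of $100$ positions are guaranteed to women and $4$ to persons with disabilities, in a rich population. A further guarantee for the union of the two groups makes the system regular if it is for $34$ positions, and fails to do so if it is for $33$. Proposition~\ref{prop:complexity} shows that regularity can be tested in polynomial time when each applicant has a bounded number of types, and that the problem is coNP-complete in general. Finally, Theorem~\ref{thm:universal} shows that no other counting convention can extend these results. Any policy that fills as many positions as possible, and has a merit-optimal substitutable rule for every merit ordering, is the one-to-all policy of some regular system.

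Section~\ref{sec:single} treats one vertical category. Sections~\ref{sec:inst} and~\ref{sec:market} treat an institution and the market. Section~\ref{sec:nonhier} identifies regular systems, and Section~\ref{sec:other} considers other policies. Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:concl} concludes. The proofs are in the two appendices.

\section{A Single Vertical Category}\label{sec:single}

Let $I$ be the finite set of individuals eligible for a category with $q\in\mathbb Z_+$ positions. A \emph{pool} is a subset of $I$, and a \emph{merit ordering} is a strict linear order $\succ$ on $I$. We abbreviate $B\cup\{i\}$ to $B+i$ and $B\setminus\{i\}$ to $B-i$.

\subsection{Horizontal Reservations}

Each type $h$ in a finite set $H$ has a set $E_h\subseteq I$ of beneficiaries and a quota $\kappa_h\in\mathbb Z_+$. The sets $E_h$ are arbitrary. We write $A_h=A\cap E_h$ and $\rho(i)=\{h\in H:i\in E_h\}$, and we call $\Gamma=(I,(E_h,\kappa_h)_{h\in H},q)$ a \emph{system}. As in \citet{AT}, the feasible selections from a pool $A$ are
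\[
\F(A)=\bigl\{B\subseteq A:\ |B|=\min\{q,|A|\},\ \ |B_h|\ge\min\{\kappa_h,|A_h|\}\text{ for all }h\in H\bigr\}.
\]
The system is \textbf{consistent} if $\F(A)\neq\emptyset$ for every pool $A$. This holds whenever $\sum_h\kappa_h\le q$, and it holds for the hierarchical systems that satisfy Assumption~1 of \citet{AT}.

It is convenient to regard the capacity as one more type. Put $H^*=H\cup\{*\}$, with $E_*=I$ and $\kappa_*=q$.

\begin{definition}
A set $B\subseteq I$ \textbf{covers} an individual $i\notin B$ if $|B_h|\ge\kappa_h$ for every $h\in H^*$ with $i\in E_h$.
\end{definition}

Thus $B$ covers $i$ when it has enough members to fill the capacity and each of her reservations. The set $B$ may have more than $q$ members.

\subsection{Choice Rules and Their Properties}

A choice rule $C$ picks a subset $C(A)$ of each pool $A$. It \emph{satisfies horizontal reservations} in a consistent system if $C(A)\in\F(A)$ for all $A$. It is \emph{substitutable} if $C(A)\cap A'\subseteq C(A')$ whenever $A'\subseteq A$, and \emph{size monotone} if $|C(A')|\le|C(A)|$ whenever $A'\subseteq A$. A rule that satisfies horizontal reservations is automatically size monotone. Substitutability and size monotonicity together imply the \emph{irrelevance of rejected contracts} (IRC): if $C(A)\subseteq A'\subseteq A$, then $C(A')=C(A)$ \citep{AS}.

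\subsection{Comparison Based on Merit}

Let $B$ and $B'$ have the same size. Following \citet{Gale}, $B$ \emph{weakly merit-dominates} $B'$ if, for each $k$, the $k$th best member of $B$ is ranked at least as high as the $k$th best member of $B'$. Equivalently, every top segment of $\succ$ contains at least as many members of $B$ as of $B'$. We drop ``weakly'' when $B\ne B'$.

Let $C$ satisfy horizontal reservations. It is \textbf{merit-undominated} if, for every $A$, no member of $\F(A)$ merit-dominates $C(A)$. It is \textbf{merit-optimal} if, for every $A$, the set $C(A)$ merit-dominates all other members of $\F(A)$. Both terms will always include the requirement that $C$ satisfy horizontal reservations.

\subsection{Junctions}

\begin{definition}
Let $K\subseteq I$, and let $x,y,z$ be distinct individuals outside $K$. Then $(K;x,y,z)$ is a \textbf{junction} if there are types $g,h\in H$ with
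\[
x\in E_g\cap E_h,\qquad y\in E_g\setminus E_h,\qquad z\in E_h\setminus E_g,
\]
\[
|K_g|=\kappa_g-1,\qquad |K_h|=\kappa_h-1 .
\]
Its \textbf{degree} is the number of true statements among
\begin{enumerate}[label=(J\arabic*)]
\item $K+x$ covers $y$;
\item $K+x$ covers $z$;
\item $K+y+z$ covers $x$.
\end{enumerate}
Let $\delta(\Gamma)$ be the largest degree of a junction, or $0$ if there is no junction. The system is \textbf{regular} if $\delta(\Gamma)\le1$.
\end{definition}

The definition does not involve the merit ordering. Each pair of statements describes a complementarity. Under (J1) and (J2), $x$ does the work of two applicants and may free a position for someone else. Under (J1) and (J3), the arrival of $z$ makes $x$ dispensable, which may let $y$ in. The example in Proposition~5 of \citet{AT} contains a junction of degree three.

\subsection{The Elimination Rule}

The hierarchical choice rule fills the innermost reservations first, and overlapping reservations offer no such order. We work upward from the lowest merit instead. This is the idea behind the recursive maximization of the cutoff score in \citet{DZ}, and we claim no novelty for the rule itself.

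\medskip
\noindent\textbf{Elimination rule.} Given a pool $A$, start with $B=A$. Examine the members of $A$ once each, from the lowest merit to the highest. When $i$ is examined, delete her from $B$ if $B-i$ covers $i$. Let $\Ce(A)$ be the final set $B$.
\medskip

\begin{theorem}\label{thm:merit}
For a consistent system $\Gamma$, the following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\delta(\Gamma)\le2$.
\item For every merit ordering, $\Ce$ is merit-optimal.
\item For every merit ordering, there is exactly one merit-undominated rule.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:sub}
For a consistent system $\Gamma$, the following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\Gamma$ is regular.
\item For every merit ordering, $\Ce$ is merit-optimal, substitutable and size monotone.
\item For every merit ordering, some merit-undominated rule is substitutable.
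\end{enumerate}
\end{theorem}

A hierarchical system has $\delta(\Gamma)=0$. By uniqueness, $\Ce$ coincides with the hierarchical choice rule on the domain of \citet{AT}. Their assumption on the quotas can also be replaced by the weakest possible one.

\begin{proposition}\label{prop:consistent}
A regular system is consistent if and only if $\F(I)\ne\emptyset$.
\end{proposition}

\section{An Institution and Its Aggregate Choice Rule}\label{sec:inst}

Let $V=\{o,SC,ST,OBC,EWS\}$, where $o$ is the open category. Everyone is eligible for $o$, and each individual is eligible for at most one other category. An institution $s$ has a merit ordering $\succ_s$. For each $v\in V$ it has a system $\Gamma_s^v$ on the individuals eligible for $v$, with its own quotas and with capacity $q_s^v$. A \emph{contract} is a triple $(i,s,v)$ in which $i$ is eligible for $v$.

The \textbf{aggregate choice rule} $\CC_s$ handles a set of contracts by treating the categories in the order $o$, $SC$, $ST$, $OBC$, $EWS$. Category $v$ applies $\Ce$ to the individuals who offer a $v$-contract and have not yet been selected.

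An institution may also \textbf{de-reserve}. If $r$ OBC positions remain vacant, it then offers them as open positions in a final stage. It accepts the $r$ highest-merit open-category contracts of unselected individuals, or all of these if there are fewer. This is the forward transfer of \citet{AT}, with the transferred positions filled through open-category contracts.

\section{Centralized Matching Market}\label{sec:market}

There are finitely many institutions, each of which may or may not de-reserve. Individual $i$ has an arbitrary strict preference $P_i$ over her contracts and the outside option $\emptyset$. A contract is \emph{acceptable} if she prefers it to $\emptyset$. For a set $Y$ of contracts, $Y_i$ and $Y_s$ denote the contracts that involve $i$ and $s$, and $\CC_s(Y)$ means $\CC_s(Y_s)$. A \emph{matching} is a set with at most one contract for each individual.

\subsection{Properties of Matchings and Mechanisms}

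A matching $Y$ is \textbf{stable} if its contracts are acceptable, $\CC_s(Y)=Y_s$ for all $s$, and no set blocks it. A nonempty set $Z$ disjoint from $Y$ \emph{blocks} $Y$ if $Z_s\subseteq\CC_s(Y\cup Z)$ for all $s$, and every contract in $Z$ is preferred by its individual to her assignment in $Y$. The matching \textbf{eliminates justified envy} if there are no $(i,s,v)\in Y$ and $j$ such that $j$ prefers $(j,s,v)$ to $Y_j$, $j\succ_s i$, and $\rho(j)\supseteq\rho(i)$.

A mechanism maps preference profiles to matchings, and it has one of these properties if all its outcomes do. It is \textbf{weakly group strategy-proof} if no nonempty coalition can misreport so that all its members are strictly better off. It is \textbf{strategy-proof} if this is true of coalitions of size one.

\subsection{Centralized Mechanism}

In the \textbf{cumulative offer mechanism} $\Phi^e$, individuals move one at a time in a fixed but arbitrary order. An individual with no held contract offers her best acceptable contract that she has not offered before. Each institution $s$ holds its choice under $\CC_s$ from all the offers it has ever received. When no further offer can be made, the held contracts are final.

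\begin{theorem}\label{thm:market}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item Suppose that every $\Gamma_s^v$ is consistent and regular. Then $\Phi^e$ is stable, weakly group strategy-proof, and eliminates justified envy. It is the only mechanism that is stable and strategy-proof.
\item Let $\Gamma$ be consistent and not regular. There is a merit ordering $\succ$ such that the following holds for every merit-undominated rule $C$. If one institution has the single category $\Gamma$ and uses $C$, and a second fills one unreserved position according to $\succ$, then some preference profile has no stable matching.
\end{enumerate}
\end{theorem}

Part (a) extends Theorems~3 and~5 of \citet{AT} from hierarchical to regular systems. Part (b) shows that no further consistent system can be added, as long as choices are merit-undominated and all merit orderings are allowed.

\section{Non-hierarchical Reservations}\label{sec:nonhier}

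Two types $g,h\in H$ \emph{cross} if their quotas are positive and the sets $E_g\cap E_h$, $E_g\setminus E_h$ and $E_h\setminus E_g$ are nonempty.

\begin{definition}
A system satisfies the \textbf{umbrella condition} if, whenever $g$ and $h$ cross, $y\in E_g\setminus E_h$ and $z\in E_h\setminus E_g$, there is $f\in H^*$ with
\[
\{y,z\}\subseteq E_f\subseteq E_g\cup E_h\qquad\text{and}\qquad\kappa_f\ge\kappa_g+\kappa_h .
\]
\end{definition}

Call $\rho(i)$ the \emph{profile} of $i$. The population is \textbf{rich} if every profile that occurs belongs to at least $\max_{f\in H^*}\kappa_f$ individuals. We say that \textbf{traits combine} if, for all $g,h,y,z$ as in the definition, some individual has every type in $\rho(y)\cup\rho(z)$. This holds, for example, when the groups are built from basic traits by unions and intersections and someone has all the basic traits.

\begin{theorem}\label{thm:umbrella}
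Every system that satisfies the umbrella condition is regular. If the population is rich and traits combine, the umbrella condition is also necessary for regularity.
\end{theorem}

\begin{example}
Let $I=\{a,a',b,b',c,c'\}$ and $q=2$, with a quota of one for each of $\{a,a',b,b'\}$ and $\{a,a',c,c'\}$. The umbrella condition holds with $f=*$. The family $\F(I)$ consists of all pairs except $\{b,b'\}$ and $\{c,c'\}$. A reservation that excludes $\{b,b'\}$ and allows every member of $\F(I)$ must have beneficiary set $I\setminus\{b,b'\}$, and likewise for $\{c,c'\}$. Hence no hierarchical system has the same feasible selections.
\end{example}

For two traits, both thresholds can be computed.

\begin{corollary}\label{cor:two}
Let the types be women, persons with disabilities, the intersection of these groups, and their union. Let the quotas be $\kappa_W\ge1$, $\kappa_D\ge1$, $\kappa_\cap$ and $\kappa_\cup$, with sum at most $q$. Suppose that each of the four combinations of the two traits belongs to at least $q$ individuals. Then
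\begin{enumerate}[label=\textup{(\roman*)}]
\item $\Gamma$ is regular if and only if $\kappa_\cup\ge\kappa_W+\kappa_D$;
\item $\delta(\Gamma)\le2$ if and only if $\kappa_\cup+\kappa_\cap\ge\kappa_W+\kappa_D$ or $\kappa_\cap\ge\min\{\kappa_W,\kappa_D\}$.
\end{enumerate}
\end{corollary}

In this setting a guarantee for women with disabilities can restore merit-optimality, but it has no effect on regularity. With $q=100$ and $(\kappa_W,\kappa_D,\kappa_\cap,\kappa_\cup)=(30,4,1,33)$, a merit-optimal rule always exists, yet a stable matching may not. The domain of Theorem~\ref{thm:merit} is therefore strictly larger than that of Theorem~\ref{thm:sub}.

One might hope for a criterion as simple as the umbrella condition in arbitrary populations. Unless $\mathrm P=\mathrm{NP}$, there is none. In the next result, a system is given by listing its individuals, beneficiary sets, quotas and capacity.

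\begin{proposition}\label{prop:complexity}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item The number $\delta(\Gamma)$ can be computed in polynomial time if the number of types per individual is bounded by a constant, or if the quotas $\kappa_h$, $h\in H$, are bounded by a constant.
\item Deciding whether $\delta(\Gamma)\le1$ and deciding whether $\delta(\Gamma)\le2$ are both coNP-complete. They remain coNP-hard for consistent systems in which all horizontal quotas but one are equal to $1$.
\end{enumerate}
\end{proposition}

\section{One-to-all versus Other Policies}\label{sec:other}

A \emph{policy} with capacity $q$ assigns to each pool $A\subseteq I$ a nonempty family $\G(A)$ of subsets of $A$, each of size $\min\{q,|A|\}$. Call it \textbf{well behaved} if, for every merit ordering, each $\G(A)$ has a member that merit-dominates all the others, and the rule that selects this member is substitutable. These are the properties that \citet{AT} establish for hierarchical reservations.

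\begin{theorem}\label{thm:universal}
A policy $\G$ with capacity $q$ is well behaved if and only if $\G=\F$ for some consistent regular system on $I$ with capacity $q$. All horizontal quotas of that system can be taken equal to $1$.
\end{theorem}

A known well-behaved policy is that of \citet{SY22}, who credit each applicant to one reservation and fill as many reserved positions as possible. By Theorem~\ref{thm:universal}, this form of one-to-one counting is one-to-all counting for other groups. The groups in our construction may be exponentially many and need not be natural ones, so the theorem is a classification and not a proposal for drafting rules.

\section{Relation to the Literature}\label{sec:lit}

The model and the results that we extend are those of \citet{AT}. Nested groups also underlie \citet{Huang}, \citet{FK} and \citet{GKNR}. \citet{Yokoi} goes beyond nested groups by means of generalized matroids. Her lower quotas are hard, so stable matchings need not exist, whereas our guarantees shrink when beneficiaries are scarce. For overlapping groups under one-to-all counting, \citet{SY19} characterize a class of rules for two groups and note the complementarities that arise. \citet{DZ} study fair selection by a single institution.

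The closest general result is due to \citet{EMY}. For preferences over cohorts that have an upper-bound property, they show that two exchange properties are necessary and sufficient for a greedy rule to be path independent under every priority ranking. Their properties compare optimal cohorts within a pool and across pools. Our conditions are stated on the reservations themselves and vary only three applicants at a time, which is what yields Theorem~\ref{thm:umbrella} and Proposition~\ref{prop:complexity}. In addition, our converse applies to every merit-undominated rule, greedy or not, and it rules out stable matchings under a common merit ordering.

\citet{BIK} associate a closure operator and generalized matroids with every path-independent choice correspondence. The proof of Theorem~\ref{thm:universal} adapts their closure operator and combines it with Theorem~\ref{thm:sub}. The link between matroids and merit-optimality is due to \citet{Gale}. It is used for one-to-one counting by \citet{SY22} and \citet{ATb}.

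The passage from choice rules to markets uses known ideas. These are the cumulative offer process of \citet{HM}, the substitutable completions of \citet{HKom}, the derivation of group strategy-proofness from size monotonicity in \citet{HK09}, the uniqueness argument of \citet{HirK}, and the type of counterexample market found in \citet{HK08}. Appendix~B gives the arguments in full.

\section{Conclusion}\label{sec:concl}

Hierarchy is sufficient for one-to-all counting to work, but it is not necessary. Among consistent systems, and with all merit orderings allowed, merit-optimality requires exactly that junctions have degree at most two. Guaranteed stability with merit-undominated choices requires exactly that they have degree at most one. For two overlapping groups in a rich population, a guarantee for their union achieves this precisely when it is at least the sum of the two separate guarantees. We have not characterized the systems that behave well under one particular merit ordering.

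\section*{APPENDIX A}

Call $B\subseteq A$ \emph{adequate} for $A$ if $B$ covers every member of $A\setminus B$. ``Minimal'' refers to set inclusion. Parts (a) and (b) of the first lemma are used throughout without further mention.

\begin{lemma}\label{lem:basic}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $B$ covers $i$, so does every superset of $B$ that omits $i$.
\item Let $B\subseteq B'\subseteq A$. Then $B$ is adequate for $A$ if and only if $B$ is adequate for $B'$ and $B'$ is adequate for $A$. In that case $B$ and $A$ cover the same individuals outside $A$.
\item $\F(A)$ consists of the sets that are adequate for $A$ and have at most $q$ members. In a consistent system, these are exactly the minimal adequate sets for $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is immediate. A subset $B$ is adequate for $A$ if and only if, for each $h\in H^*$, either $B_h=A_h$ or $|B_h|\ge\kappa_h$. This says that
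\[
\min\{\kappa_h,|B_h|\}=\min\{\kappa_h,|A_h|\}\qquad\text{for all }h\in H^*.
\]
The left side is nondecreasing in $B$, and its values determine which outsiders $B$ covers. This gives (b). The case $h=*$ shows that an adequate set has at least $\min\{q,|A|\}$ members. The first claim of (c) follows, and so does the minimality of the members of $\F(A)$. Conversely, let $B$ be a minimal adequate set for $A$ in a consistent system. Any $B'\in\F(B)$ is adequate for $A$ by (b). Hence $B'=B$ and $|B|\le q$.
\end{proof}

\begin{lemma}\label{lem:local}
Let $x,y,z$ be distinct individuals outside a set $K$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let $\delta(\Gamma)\le2$. If $K+x$ and $K+y+z$ are adequate for $K+x+y+z$, then so is $K+y$ or $K+z$.
\item Let $\Gamma$ be regular. If $K+x$ covers $y$ and $z$, then $K+y$ covers $z$ or $K+z$ covers $y$.
\item Let $\Gamma$ be regular. If $K+x$ covers $y$ and $K+y+z$ covers $x$, then $K+y$ covers $x$ or $K+z$ covers $y$.
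\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $K+x$ covers $y$ and $K+z$ does not. Then some $g\in H^*$ with $y\in E_g$ has $|(K+z)_g|<\kappa_g\le|(K+x)_g|$. It follows that
\begin{equation}\label{eq:half}
x,y\in E_g,\qquad z\notin E_g,\qquad |K_g|=\kappa_g-1 .
\end{equation}
In particular $g\neq *$.

If (b) fails, apply this observation twice, the second time with $y$ and $z$ exchanged. We obtain a junction that satisfies (J1) and (J2), a contradiction.

Suppose that (a) fails. Since $K+y+z$ is adequate and $K+z$ is not, $K+z$ does not cover $y$. Likewise $K+y$ does not cover $z$. We again obtain a junction, and the hypotheses of (a) give it degree three.

Suppose that (c) fails. Then \eqref{eq:half} holds for some $g$. Also, some $h\in H^*$ with $x\in E_h$ has $|(K+y)_h|<\kappa_h\le|(K+y+z)_h|$, so $z\in E_h$. If $y\in E_h$, then $|(K+x)_h|=|(K+y)_h|<\kappa_h$, although $K+x$ covers $y$. Thus $y\notin E_h$, $h\ne *$ and $|K_h|=\kappa_h-1$. We have a junction that satisfies (J1) and (J3), a contradiction.
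\end{proof}

Let $\R(A)=\{R\subseteq A: A\setminus R\text{ is adequate for }A\}$. This family contains $\emptyset$ and is closed under taking subsets. In the elimination rule the current set $B$ is always adequate for $A$, and $B-i$ covers $i$ exactly when $B-i$ is adequate for $A$. So the deleted set is built by the greedy algorithm on $\R(A)$, run from the lowest merit upward. It is a maximal member of $\R(A)$. By Lemma~\ref{lem:basic}(c), $\Ce(A)\in\F(A)$ in every consistent system.

\begin{lemma}\label{lem:matroid}
Let $\delta(\Gamma)\le2$. If $R,R'\in\R(A)$ and $|R|<|R'|$, then $R+y\in\R(A)$ for some $y\in R'\setminus R$. In particular, all minimal adequate sets for $A$ have the same size.
\end{lemma}

\begin{proof}
Let $x,y,z$ be distinct members of $A$ outside a set $Q\subseteq A$. Applying Lemma~\ref{lem:local}(a) with $K=A\setminus(Q+x+y+z)$ gives
\begin{equation}\label{eq:aug}
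Q+x,\ Q+y+z\in\R(A)\ \Longrightarrow\ Q+x+y\in\R(A)\ \text{ or }\ Q+x+z\in\R(A).
\end{equation}
The rest is a standard induction on $|R\setminus R'|$ \citep[Chapter~39]{Schrijver}. The claim is clear if $R\subseteq R'$. Otherwise pick $x\in R\setminus R'$ and put $Q=R-x$. The induction hypothesis, applied first to $Q$ and then to the enlarged set, gives distinct $y,z\in R'\setminus R$ with $Q+y+z\in\R(A)$. Now use \eqref{eq:aug}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:merit}]
(i)$\Rightarrow$(ii). Let $B\in\F(A)$, and let $L$ be a bottom segment of $A$ under $\succ$. The greedy algorithm examines $L$ first, so $L\setminus\Ce(A)$ is maximal among the members of $\R(A)$ contained in $L$. By Lemma~\ref{lem:matroid} it has the largest size among them. Hence $|L\setminus\Ce(A)|\ge|L\setminus B|$. Since $|\Ce(A)|=|B|$, the top segment $A\setminus L$ contains at least as many members of $\Ce(A)$ as of $B$.

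(ii)$\Rightarrow$(iii). This holds because weak merit domination is a partial order on $\F(A)$.

(iii)$\Rightarrow$(i). Suppose that $(K;x,y,z)$ is a junction of degree three, with types $g$ and $h$. Put $A=K+x+y+z$, and rank $K$ first, followed by $y\succ z\succ x$. By (iii) the finite partially ordered set $\F(A)$ has a single maximal element $B$, which therefore weakly dominates every member.

Both $K+x$ and $K+y+z$ are adequate for $A$, so each contains a member of $\F(A)$. These members have size $q$, because (J1) gives $|A|>q$. Comparison with the first shows that $|B\cap K|\ge q-1$. Comparison with the second shows that $x\notin B$. The quota of $g$ then forces $y\in B$, and the quota of $h$ forces $z\in B$. Thus $|B|\ge q+1$, a contradiction.
\end{proof}

For $B\in\F(A)$, an \emph{improving swap} is a pair $(i,u)$ such that $i\in A\setminus B$, $u\in B$, $i\succ u$, and $B-u+i$ covers $u$. Since $B+i$ is adequate for $A$, the last requirement is equivalent to $B-u+i\in\F(A)$.

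\begin{lemma}\label{lem:swap}
Let $\Gamma$ be consistent with $\delta(\Gamma)\le2$, and let $B\in\F(A)$. Then $B=\Ce(A)$ if and only if $B$ has no improving swap.
\end{lemma}

\begin{proof}
The set $\Ce(A)$ has no improving swap by Theorem~\ref{thm:merit}. Suppose that $R=A\setminus B$ differs from $R^*=A\setminus\Ce(A)$. Let $u$ be the lowest individual who belongs to exactly one of them, and let $L$ be their common set of members below $u$. Then $L+u\in\R(A)$, so the greedy algorithm takes $u$. Hence $u\in R^*\setminus R$.

Use Lemma~\ref{lem:matroid} to enlarge $L+u$ by members of $R$ until it has size $|R|=|R^*|$. The result is $R+u-i\in\R(A)$ for some $i\in R\setminus L$. Then $i\succ u$, and $(i,u)$ is an improving swap.
\end{proof}

The next lemma serves both Theorem~\ref{thm:sub} and Theorem~\ref{thm:market}(b).

\begin{lemma}\label{lem:complement}
Let $\Gamma$ be consistent and not regular. There are a pool $J$ and a merit ordering such that every merit-undominated rule $C$ has the following properties.
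\begin{enumerate}[label=\textup{(\alph*)}]
\item $C$ satisfies IRC on the subsets of $J$.
\item There are $w,u\in J$ with $w\succ u$, $w\in C(J)$ and $w\notin C(J-u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a junction $(K;x,y,z)$ of degree at least two with $|K|$ as small as possible. Let $g,h$ be its types, and put $J=K+x+y+z$. After exchanging $(y,g)$ with $(z,h)$ if necessary, one of two cases applies.
\begin{itemize}
\item \emph{Case 1:} (J1) and (J2) hold. Rank $K$ first, followed by $x\succ y\succ z$.
\item \emph{Case 2:} (J1) and (J3) hold. Rank $K$ first, followed by $y\succ z\succ x$.
\end{itemize}
The restriction of $\Gamma$ to a proper subset of $J$, with the same quotas and capacity, is consistent. It is regular by the choice of $K$. By Theorem~\ref{thm:merit}, for each $A'\subsetneq J$ the only undominated member of $\F(A')$ is $\Ce(A')$. In particular $C(A')=\Ce(A')$.

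(a) Let $C(A)\subseteq A'\subsetneq A\subseteq J$. Then $A'$ is adequate for $A$, so $\F(A')$ consists of the members of $\F(A)$ contained in $A'$. Thus $C(A)$ is an undominated member of $\F(A')$, and it equals $C(A')$.

(b) Let $B=C(J)$, and let $\ell$ be the lowest member of $J$. In both cases $J-\ell$ covers $\ell$. Hence $|B|=q$ and $C(J-\ell)\in\F(J)$.

Suppose that $\ell\in B$. If $B-\ell\subseteq C(J-\ell)$, then $C(J-\ell)$ merit-dominates $B$, which is impossible. So we can take $u=\ell$ and any $w\in(B-\ell)\setminus C(J-\ell)$.

Suppose that $\ell\notin B$. By (a), $B=\Ce(J-\ell)$. The pool $J-x=K+y+z$ has exactly $\kappa_g$ members of type $g$ and $\kappa_h$ members of type $h$, so
\begin{equation}\label{eq:forced}
y,z\in C(J-x).
\end{equation}
In Case~1, the elimination rule on $J-z$ begins by deleting $y$, by (J1). Hence $B\subseteq K+x$ and $|B\cap K|\ge q-1$. By \eqref{eq:forced}, $C(J-x)$ has at most $q-2$ members in $K$. Take $u=x$ and any $w\in(B\cap K)\setminus C(J-x)$.

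In Case~2 we have $\ell=x$, so $y\in B$ by \eqref{eq:forced}. The elimination rule on $J-z$ first examines $x$ and keeps her, because $|(K+y)_h|=\kappa_h-1$. It then deletes $y$, by (J1). Take $w=y$ and $u=z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
Clearly (ii) implies (iii), and Lemma~\ref{lem:complement}(b) shows that (iii) implies (i). Assume (i). By Theorem~\ref{thm:merit}, $\Ce$ is merit-optimal and hence size monotone. For substitutability it suffices to prove that $\Ce(A+j)\subseteq\Ce(A)+j$ for all $j\notin A$. This is trivial if $|A|\le q$, so let $|A|>q$. Put
\[
B=\Ce(A),\qquad B'=\Ce(B+j)=B+j-w .
\]
We show that $B'=\Ce(A+j)$. The set $B'$ is adequate for $B+j$, which is adequate for $A+j$. Thus $B'\in\F(A+j)$, and by Lemma~\ref{lem:swap} it is enough to exclude improving swaps.

Suppose that $(i,u)$ is an improving swap for $B'$ in $A+j$. Then $i\succ u$, and $B'-u+i$ is adequate for $A+j$. We have $i\ne w$, since $B'$ has no improving swap in $B+j$. So $i\in A\setminus B$. We have $w\ne j$, since $B$ has no improving swap in $A$. So $w\in B$. The absence of improving swaps in $A$ and in $B+j$ also gives
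\begin{align}
&\text{if $t\in B$ and $B-t+i$ covers $t$, then $t\succ i$;}\label{eq:alpha}\\
&\text{if $t\in B'$ and $B+j-t$ covers $t$, then $t\succ w$.}\label{eq:beta}
\end{align}

\emph{Case 1: $u=j$.} Here $B'-u+i=B-w+i$, and this set covers $w$ and $j$. By \eqref{eq:alpha}, $w\succ i$. The set $B+i$ covers $j$, and $B$ is adequate for $B+i$, so $B$ covers $j$. By \eqref{eq:beta}, $j\succ w$. Hence $u=j\succ i$, a contradiction.

\emph{Case 2: $u\in B-w$.} Put $K=B-u-w$. Here $B'-u+i=K+i+j$, and this set covers $u$ and $w$. Since $i\succ u$, \eqref{eq:alpha} shows that
\begin{equation}\label{eq:no1}
K+w+i\text{ does not cover }u .
\end{equation}
Apply Lemma~\ref{lem:local}(c) to the set $K+w$ with $(x,y,z)=(u,i,j)$. Its hypotheses hold, because $K+w+u=B$ covers $i$ and $K+w+i+j$ covers $u$. In view of \eqref{eq:no1}, $K+w+j$ covers $i$. So $K+w+j$ is adequate for $K+w+j+i$, and it therefore covers $u$ too. As $K+w+j=B+j-u$, \eqref{eq:beta} gives $u\succ w$. Thus $i\succ w$, and \eqref{eq:alpha} shows that
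\begin{equation}\label{eq:no2}
K+u+i\text{ does not cover }w .
\end{equation}
Now \eqref{eq:no1} and \eqref{eq:no2} contradict Lemma~\ref{lem:local}(b) for the set $K+i$ with $(x,y,z)=(j,u,w)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:consistent}]
Let $\tau(A)$ be the common size of the minimal adequate sets for $A$. It is well defined by Lemma~\ref{lem:matroid}, which does not assume consistency. By Lemma~\ref{lem:basic}(c), $\F(A)\neq\emptyset$ if and only if $\tau(A)\le q$. It therefore suffices to show that $\tau(A)\le\tau(A+j)$ for $j\notin A$.

Let $B$ be a minimal adequate set for $A$. Then $B+j$ is adequate for $A+j$, so it contains a minimal adequate set $B'$ for $A+j$. Suppose that $|B'|<|B|$. If $j\notin B'$, then $B'$ is a proper subset of $B$ that is adequate for $A$, which is impossible. So $j\in B'$, and $B'$ omits two members $y,z$ of $B$. With $K=B-y-z$, the set $K+j$ covers $y$ and $z$. By Lemma~\ref{lem:local}(b), $B-y$ or $B-z$ is adequate for $B$, and hence for $A$. This contradicts the minimality of $B$.
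\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:umbrella}]
Assume the umbrella condition, and let $(K;x,y,z)$ be a junction with types $g,h$. These types cross, so the condition supplies a type $f$. The set $K+x$ has at most $\kappa_g+\kappa_h-1<\kappa_f$ members in $E_g\cup E_h$, which contains $E_f$. Hence (J1) and (J2) both fail, and the degree is at most one.

Now let the population be rich, let traits combine, and suppose that the condition fails at $g,h,y,z$. Put $U=E_g\cup E_h$. Among the types whose beneficiaries lie in $U$ and include $y$ but not $z$, let $g'$ have the largest quota. Define $h'$ in the same way with $y$ and $z$ exchanged. Then $\kappa_{g'}\ge\kappa_g\ge1$ and $\kappa_{h'}\ge\kappa_h\ge1$.

Let $x$ have every type in $\rho(y)\cup\rho(z)$. Let $K$ consist of $I\setminus U$, of $\kappa_{g'}-1$ individuals other than $y$ with profile $\rho(y)$, and of $\kappa_{h'}-1$ individuals other than $z$ with profile $\rho(z)$. Richness makes this possible, and $x\notin K$ because $x\in E_g\cap E_h$. Then $(K;x,y,z)$ is a junction with types $g',h'$.

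To verify (J1), take $f\in H^*$ with $y\in E_f$.
\begin{itemize}
\item If $E_f\not\subseteq U$, then $E_f\setminus U$ contains all the individuals with some profile that occurs. By richness, $|K_f|\ge\kappa_f$.
\item If $E_f\subseteq U$ and $z\notin E_f$, then $|(K+x)_f|=\kappa_{g'}\ge\kappa_f$.
\item If $E_f\subseteq U$ and $z\in E_f$, then $|(K+x)_f|=\kappa_{g'}+\kappa_{h'}-1\ge\kappa_g+\kappa_h-1\ge\kappa_f$. The last inequality holds because the umbrella condition fails at $g,h,y,z$.
\end{itemize}
By symmetry (J2) holds too, so the system is not regular.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
The population is rich, traits combine, and only $W$ and $D$ cross. So (i) follows from Theorem~\ref{thm:umbrella}.

For (ii), note that at a junction $K$ contains some number $t$ of individuals with both traits, where $0\le t<\min\{\kappa_W,\kappa_D\}$. Every such $t$ occurs. Adding to $K$ all individuals with neither trait cannot lower the degree, and it ensures that $|K|\ge q$. The set $K+x$ has $\kappa_W+\kappa_D-1-t$ members in the union, and $K+y+z$ has one more. The degree is then three exactly when $\kappa_\cup\le\kappa_W+\kappa_D-1-t$ and $\kappa_\cap\le t$. Some admissible $t$ satisfies these inequalities if and only if $t=\kappa_\cap$ is admissible and satisfies them.
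\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:complexity}]
(i) Enumerate $x,y,z,g,h$. Whether $K$ gives a junction with these data, and with what degree, depends only on the numbers $|K_f|$ for the types $f\in H^*$ held by $x$, $y$ or $z$. If each individual has at most $\Delta$ types in $H$, there are at most $(|I|+1)^{3\Delta+1}$ vectors of these numbers. The attainable ones can be listed by dynamic programming over the remaining individuals.

If instead the quotas are bounded, we may assume that $K$ contains $I\setminus(E_g\cup E_h)$, since adding these individuals preserves the junction and cannot lower its degree. The rest of $K$ has at most $\kappa_g+\kappa_h-2$ members and can be enumerated.

(ii) A junction of too high a degree is a short certificate, so both problems are in coNP. It is NP-complete to decide whether a graph with vertex set $N$ has a vertex cover of a given size $k\le|N|$ \citep{Karp}. Given an instance, put $q=|N|+3$. Let $I$ consist of $N$, three further individuals $a,b,c$, and $q$ individuals with no type. The system $\Gamma_1$ has
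\begin{itemize}
\item quota $1$ for $\{v\}$, for each vertex $v\in N$;
\item quota $1$ for $\{v,v',b\}$, for each edge $vv'$;
\item quota $1$ for $\{a,b\}$;
\item quota $k+1$ for $N+a+c$.
\end{itemize}
The system $\Gamma_2$ has, in addition, quota $1$ for $\{a\}$. Both are consistent, because only $q$ individuals have a type. We claim that each of the statements $\delta(\Gamma_1)=3$ and $\delta(\Gamma_2)\ge2$ is equivalent to the existence of a vertex cover of size $k$.

Given such a vertex cover, let $K$ consist of it and the individuals with no type. Then $(K;a,b,c)$ is a junction for the types $\{a,b\}$ and $N+a+c$. It satisfies (J1) and (J2) in both systems, and (J3) in $\Gamma_1$.

Conversely, let $(K;x,y,z)$ be a junction of degree three in $\Gamma_1$, or of degree at least two in $\Gamma_2$. Each of $x,y,z$ has a type in $H$, and the sole beneficiary of a type with quota $1$ is never covered. So the only individuals with a type who can be covered are $a,b,c$ in $\Gamma_1$ and $b,c$ in $\Gamma_2$. Statements (J1)--(J3) cover three different individuals. Hence $b$ and $c$ are among $x,y,z$, and the statements that cover them are true. Since $b$ and $c$ share no type in $H$, we have $\{y,z\}=\{b,c\}$.

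The only type of $c$ is $N+a+c$, so $K+x$ has exactly $k+1$ members in $N+a$. As $K+x$ covers $b$, it contains $a$ and an endpoint of every edge. Thus $(K+x)\cap N$ is a vertex cover of size $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
One direction follows from Theorem~\ref{thm:sub}. For the other, let $\G$ be well behaved, and let $C_\succ$ be the rule that selects the dominant member. It is substitutable and size monotone, so it satisfies IRC. Define
\[
\cl(A)=A\cup\{i\notin A:\text{ some member of }\G(A+i)\text{ omits }i\}.
\]
Let $i\notin A$. If $i\notin C_\succ(A+i)$ for some $\succ$, then $i\in\cl(A)$. Conversely, if $i\in\cl(A)$ and $\succ$ ranks $i$ below all of $A$, then $i\notin C_\succ(A+i)$. Indeed, a set that contains the lowest individual cannot dominate a set of the same size that omits her.

The operator $\cl$ is monotone. To see this, let $A\subseteq A'$ and $i\in\cl(A)\setminus A'$, and rank $i$ last. She is rejected from $A+i$, and hence from $A'+i$.

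Call $A$ \emph{closed} if $\cl(A)=A$. We claim that $A'=\cl(A)$ is always closed. Suppose that $i\in\cl(A')\setminus A'$, and rank $A$ first and $i$ last. Each $j\in A'\setminus A$ is rejected from $A+j$, and hence from $A'+i$. The individual $i$ is also rejected from $A'+i$. Thus $C_\succ(A'+i)\subseteq A$, and IRC gives $i\notin C_\succ(A+i)$. So $i\in\cl(A)$, a contradiction. It follows that $\cl(A)$ is the smallest closed set containing $A$.

Introduce a type with quota $1$ for the complement of each closed set. Let $B\subseteq A$ have size $\min\{q,|A|\}$. Then $B\in\F(A)$ if and only if every closed set that contains $B$ contains $A$, that is, if and only if $A\subseteq\cl(B)$.

Rank $B$ first, so that $B\in\G(A)$ if and only if $C_\succ(A)=B$. If $C_\succ(A)=B$, then by IRC each $i\in A\setminus B$ is rejected from $B+i$, so $A\subseteq\cl(B)$. If $A\subseteq\cl(B)$, then each $i\in A\setminus B$ is rejected from $B+i$ and hence from $A$, so $C_\succ(A)=B$. Therefore $\F=\G$. The system is consistent because each $\G(A)$ is nonempty, and it is regular by Theorem~\ref{thm:sub}.
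\end{proof}

\section*{APPENDIX B}

\begin{proof}[Proof of Theorem~\ref{thm:market}(a)]
By Theorem~\ref{thm:sub}, the rule of each category is substitutable and size monotone, and so it satisfies IRC.

\medskip
\noindent\textbf{Step 1: a substitutable completion.}
Following \citet{HKom}, we define a rule $\Cb_s$ that may choose two contracts of one individual. Let $Y^v$ denote the $v$-contracts in $Y_s$. Under $\Cb_s$, each category $v$ applies $\Ce$ to all of $Y^v$. If $s$ de-reserves, it also takes up to $q_s^{OBC}-m$ of the contracts rejected by the open category, in order of merit, where $m=\min\{q_s^{OBC},|Y^{OBC}|\}$. Put $\Cb(Y)=\bigcup_s\Cb_s(Y)$.

As $Y$ grows, the set rejected by each category grows, and $q_s^{OBC}-m$ does not increase. Hence $\Cb$ is substitutable. At a de-reserving institution, the number of open and OBC contracts chosen is $\min\{|Y^o|+m,\ q_s^o+q_s^{OBC}\}$, which is nondecreasing in $Y$. Hence $\Cb$ is size monotone, and it satisfies IRC. Moreover,
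\begin{equation}\label{eq:completion}
\CC_s(Y)=\Cb_s(Y)\quad\text{if $\Cb_s(Y)$ has at most one contract per individual.}
\end{equation}
This follows by induction over the stages. The contracts that $\CC_s$ withholds from a stage, relative to $\Cb_s$, belong to individuals selected earlier. By hypothesis that stage of $\Cb_s$ rejects them, so by IRC their removal changes nothing.

The rule $\CC_s$ also satisfies IRC. If an unchosen contract is removed, then by induction each stage has the same capacity and loses at most a contract that it rejected.

\medskip
\noindent\textbf{Step 2: stability and envy.}
Run the cumulative offer process with $\Cb$. By substitutability, a rejected contract stays rejected. An individual therefore has at most one held contract, her latest offer. By \eqref{eq:completion}, this process is the one that defines $\Phi^e$.

Let $O$ be the final set of offers, and let $Y=\Cb(O)$ be the outcome. Then $O_i$ consists of the acceptable contracts that $i$ weakly prefers to $Y_i$. For every $Z\subseteq O$, IRC gives $\Cb(Y\cup Z)=Y$, and \eqref{eq:completion} gives $\CC_s(Y\cup Z)=Y_s$. Taking $Z=\emptyset$ shows that $\CC_s(Y)=Y_s$. A blocking set would be contained in $O$, so there is none.

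Suppose that $(i,s,v)\in Y$, that $j$ prefers $(j,s,v)$ to $Y_j$, that $j\succ_s i$, and that $\rho(j)\supseteq\rho(i)$. Let $A$ be the set of individuals who offered a $v$-contract to $s$. Then $j\in A\setminus\Ce(A)$. If $i\in\Ce(A)$, the set $\Ce(A)-i+j$ is feasible and merit-dominates $\Ce(A)$, contrary to Theorem~\ref{thm:merit}. Otherwise $i$ holds a de-reserved position, and $\Cb_s$ would have taken the contract of $j$ before hers. So $Y$ eliminates justified envy.

\medskip
\noindent\textbf{Step 3: incentives.}
Let $O$ and $Y$ arise from truthful reports. Suppose that a misreport by a coalition leads to offers $O'$ and an outcome $Y'$ that all its members strictly prefer. Let $W$ be the set of all individuals who strictly prefer $Y'$ to $Y$. The subscripts $W$ and $-W$ select the contracts of individuals inside and outside $W$.

Each $i\in W$ has a contract in $Y'$, and it is offered and rejected in the truthful process. Each $i\notin W$ reports truthfully and weakly prefers $Y_i$ to $Y'_i$, so $O_{-W}\subseteq O'$.

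Stop the truthful process after the first step at which all of $Y'_W$ has been offered and rejected, and let $T$ be the set of offers so far. Some member of $W$ has just had her latest offer rejected, so she has no held contract. Hence
\[
|\Cb(T)|\le|W|-1+|\Cb(T)_{-W}| .
\]
Put $Z=Y'_W\cup T_{-W}$. This set is contained in both $O'$ and $T$. Substitutability gives $Y'_W\subseteq\Cb(Z)$ from the first inclusion, and $\Cb(T)_{-W}\subseteq\Cb(Z)$ from the second. Therefore $|\Cb(Z)|>|\Cb(T)|$, which contradicts size monotonicity.

\medskip
\noindent\textbf{Step 4: uniqueness.}
The argument is that of \citet{HirK}. Suppose that two stable and strategy-proof mechanisms $\psi$ and $\psi'$ differ. Among the profiles at which they differ, choose $P$ with the smallest total number of acceptable contracts. Put $Y=\psi(P)$ and $Y'=\psi'(P)$.

Suppose that $i$ strictly prefers $Y_i$ to $Y'_i$, and let her report $Y_i$ as her only acceptable contract. By strategy-proofness, $\psi$ still assigns it to her and $\psi'$ still does not. By the choice of $P$, it was already her only acceptable contract, so $Y'_i=\emptyset$. The same reasoning applies with $Y$ and $Y'$ exchanged. Thus every contract in $Y'\setminus Y$ is preferred by its individual to her assignment in $Y$, and vice versa.

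Fix $s$ and put $Z=\CC_s(Y\cup Y')\setminus Y$. By IRC, $\CC_s(Y\cup Z)=\CC_s(Y\cup Y')\supseteq Z$. Since $Z$ cannot block $Y$, it is empty, and $\CC_s(Y\cup Y')=\CC_s(Y)=Y_s$. By symmetry $\CC_s(Y\cup Y')=Y'_s$. So $Y=Y'$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:market}(b)]
Take $J$ and $\succ$ from Lemma~\ref{lem:complement}, and, given $C$, take $w\succ u$ from its part (b). Let $s$ be the institution that uses $C$, and let $s'$ be the other. Individual $u$ ranks $s'$ above $s$, individual $w$ ranks $s$ above $s'$, and both find both acceptable. The other members of $J$ find only $s$ acceptable. Those outside $J$ find nothing acceptable.

Suppose that a matching is stable. Let $B$ be the set assigned to $s$, and let $A\subseteq J$ consist of $B$ and the individuals who prefer $s$ to their assignment. Put $Z=C(A)\setminus B$. By Lemma~\ref{lem:complement}(a), $C(B\cup Z)=C(A)\supseteq Z$. Stability forces $Z=\emptyset$, and then $B=C(B)=C(A)$.

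If $u$ is assigned to $s'$, then $A=J-u$, so $w\notin B$. Thus $w$ is unmatched, and she blocks with $s'$ because $w\succ u$. If $u$ is not assigned to $s'$, then $A=J$, so $w\in B$. The position at $s'$ is then vacant, and $u$ blocks with $s'$. Both cases contradict stability.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ayg\"un and S\"onmez(2013)]{AS}
Ayg\"un, O. and T. S\"onmez (2013). Matching with contracts: Comment. \emph{American Economic Review} 103, 2050--2051.

\bibitem[Ayg\"un and Turhan(2026a)]{AT}
Ayg\"un, O. and B. Turhan (2026a). Affirmative action in India with hierarchical reservations. arXiv:2602.09189.

\bibitem[Ayg\"un and Turhan(2026b)]{ATb}
Ayg\"un, O. and B. Turhan (2026b). Merit-optimality via matroid elongation. arXiv:2611.39883.

\bibitem[Bando et~al.(2025)]{BIK}
Bando, K., K. Imamura and Y. Kawase (2025). Properties of path-independent choice correspondences and their applications to efficient and stable matchings. arXiv:2502.09265.

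\bibitem[Dur and Zhang(2023)]{DZ}
Dur, U. and Y. Zhang (2023). Fairness under affirmative action policies with overlapping reserves. \emph{Journal of Mathematical Economics}.

\bibitem[Echenique et~al.(2026)]{EMY}
Echenique, F., T. Mekonnen and M. B. Yenmez (2026). Distributional preferences for market design. arXiv:2602.08035.

\bibitem[Fleiner and Kamiyama(2016)]{FK}
Fleiner, T. and N. Kamiyama (2016). A matroid approach to stable matchings with lower quotas. \emph{Mathematics of Operations Research} 41, 734--744.

\bibitem[Gale(1968)]{Gale}
Gale, D. (1968). Optimal assignments in an ordered set: An application of matroid theory. \emph{Journal of Combinatorial Theory} 4, 176--180.

\bibitem[Gonczarowski et~al.(2020)]{GKNR}
Gonczarowski, Y. A., L. Kovalio, N. Nisan and A. Romm (2020). Matching for the Israeli ``Mechinot'' gap-year programs: Handling rich diversity requirements. arXiv:1905.00364.

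\bibitem[Hatfield and Kojima(2008)]{HK08}
Hatfield, J. W. and F. Kojima (2008). Matching with contracts: Comment. \emph{American Economic Review} 98, 1189--1194.

\bibitem[Hatfield and Kojima(2009)]{HK09}
Hatfield, J. W. and F. Kojima (2009). Group incentive compatibility for matching with contracts. \emph{Games and Economic Behavior} 67, 745--749.

\bibitem[Hatfield and Kominers(2015)]{HKom}
Hatfield, J. W. and S. D. Kominers (2015). Hidden substitutes. \emph{Proceedings of the 16th ACM Conference on Economics and Computation}.

\bibitem[Hatfield and Milgrom(2005)]{HM}
Hatfield, J. W. and P. R. Milgrom (2005). Matching with contracts. \emph{American Economic Review} 95, 913--935.

\bibitem[Hirata and Kasuya(2017)]{HirK}
Hirata, D. and Y. Kasuya (2017). On stable and strategy-proof rules in matching markets with contracts. \emph{Journal of Economic Theory} 168, 27--43.

\bibitem[Huang(2010)]{Huang}
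Huang, C.-C. (2010). Classified stable matching. \emph{Proceedings of the 21st ACM-SIAM Symposium on Discrete Algorithms}, 1235--1253.

\bibitem[Karp(1972)]{Karp}
Karp, R. M. (1972). Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, Plenum, 85--103.

\bibitem[Schrijver(2003)]{Schrijver}
Schrijver, A. (2003). \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer.

\bibitem[S\"onmez and Yenmez(2019)]{SY19}
S\"onmez, T. and M. B. Yenmez (2019). Affirmative action with overlapping reserves. Boston College Working Papers in Economics 990.

\bibitem[S\"onmez and Yenmez(2022)]{SY22}
S\"onmez, T. and M. B. Yenmez (2022). Affirmative action in India via vertical, horizontal, and overlapping reservations. \emph{Econometrica} 90, 1143--1176.

\bibitem[Yokoi(2017)]{Yokoi}
Yokoi, Y. (2017). A generalized polymatroid approach to stable matchings with lower quotas. \emph{Mathematics of Operations Research} 42, 238--255.

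\end{thebibliography}

\end{document}
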